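\documentclass{article}
\usepackage[letterpaper,margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,pifont,booktabs,natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\T}{\top}
\newcommand{\fim}{\mathcal{F}}
\newcommand{\hfim}{\mathbb{F}}
\newcommand{\core}{\mathcal{I}^{\Delta}}
\newcommand{\calD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}

\title{\bfseries Short Proofs for Random Estimates and\\ Spectral Bounds of the Fisher Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fisher information matrix of a neural classifier can be estimated from one randomly weighted gradient. The main theorem of Sun (2025) states that this estimate is unbiased and gives the exact variance of its diagonal for Gaussian and Rademacher weights. We derive both variance formulas from a single identity. An independent copy of the weights is added as an imaginary part, after which every cross term of the fourth power has mean zero. The Rademacher formula then reduces to $(\pm1\pm\iu)^4=-4$, and the Gaussian formula to a rotation of the plane by $45^\circ$. No index pairings are counted, and the value of the Gaussian fourth moment is not needed. We also give a direct proof of Sun's theorem on the spectrum of the simplex Fisher matrix.
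\end{abstract}

\section{Introduction}

A classifier $p(y\mid x,\theta)$ with labels $y\in\{1,\dots,C\}$, $C\ge2$, induces a geometry on its parameter space $\Theta$. For a finite list of inputs $\calD_x$, the metric tensor of this geometry is the Fisher information matrix (FIM)
\begin{equation}\label{eq:fim}
\fim(\theta)\coloneqq\sum_{x\in\calD_x}\sum_{y=1}^C p(y\mid x,\theta)\,
\frac{\partial\ell_{xy}}{\partial\theta}\frac{\partial\ell_{xy}}{\partial\theta^\T},
\qquad \ell_{xy}\coloneqq\log p(y\mid x,\theta).
\end{equation}
Evaluating this sum term by term takes one gradient for each pair $(x,y)$. \citet{sun} studies a random estimate $\hfim(\theta)$ that takes one gradient in total. The main result of that paper, its Theorem~11, gives the mean of $\hfim(\theta)$ and the variance of its diagonal entries.

Each diagonal entry is the square of a weighted sum $s=\sum_k b_k\xi_k$ of independent random variables. The work in computing its variance lies in the cross terms of $s^4$, and our proof removes them. If $\eta$ is an independent copy of $\xi$ and $\zeta_k=\xi_k+\iu\eta_k$, then $\E\zeta_k=\E\zeta_k^2=0$, and so
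\begin{equation}\label{eq:key}
2\,\var(s^2)-4(\E s^2)^2
\;=\;\re\E\Big(\sum_k b_k\zeta_k\Big)^4
\;=\;\sum_k b_k^4\,\re\E\zeta_k^4 .
\end{equation}
The number $\E\zeta_k^4$ is $0$ for Gaussian weights and $-4$ for random signs. These are the two cases of the theorem. The device is adapted from the formula for cumulants of \citet{good75}.

This note contains
\ding{172} a self-contained proof of the full main theorem by way of Eq.~\eqref{eq:key} (Theorem~\ref{thm:main}, proved in Appendix~\ref{app:main});
\ding{173} the same argument for off-diagonal entries and general weights;
\ding{174} a direct proof of the only other theorem of \citet{sun}, which concerns the probability simplex.
The statements are known, and the contribution lies in the proofs.

After fixing notation, we treat the simplex in Section~\ref{sec:core}. Section~\ref{sec:hutch}, which can be read independently, states the main theorem and compares its proofs. Section~\ref{sec:related} traces the ideas to their sources, and Section~\ref{sec:con} closes the note.

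\subsubsection*{Notations and Conventions}

Vectors are columns and $\Vert\cdot\Vert$ is the Euclidean norm. We write $e_j$ for the $j$-th standard basis vector, $e$ for the all-ones vector, and $\iu$ for the imaginary unit. Powers are taken before expectations, so $\E s^2=\E[s^2]$. A \emph{probe} is a real random vector $\xi$ with independent entries of mean $0$, variance $1$ and finite fourth moment. It is \emph{Gaussian} if the entries are standard normal, and \emph{Rademacher} if they are uniform on $\{-1,1\}$. As Eq.~\eqref{eq:fim} requires, each $\ell_{xy}$ is differentiable at $\theta$. Repeated inputs count as separate samples.

\section{Spectrum of the Core Space}\label{sec:core}

The outputs of a classifier lie in the probability simplex, which \citet{sun} calls the core space. In logit coordinates, its FIM at a probability vector $p$ is $\core=\mathrm{diag}(p)-pp^\T$. Let $p_{(1)}\le\dots\le p_{(C)}$ be the sorted entries of $p$.

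\begin{theorem}[{\citealp[Theorem 1]{sun}}]\label{thm:core}
Let $\lambda_1\le\dots\le\lambda_C$ be the eigenvalues of $\core$. Then $\lambda_1=0$, with eigenvector $e/\Vert e\Vert$, and $\sum_j\lambda_j=1-\Vert p\Vert^2$. With $\mu=\max_j p_j(1-p_j)$,
\begin{equation*}
\max\left\{\mu,\;p_{(C-1)},\;\frac{1-\Vert p\Vert^2}{C-1}\right\}
\le\lambda_C\le
\min\left\{p_{(C)},\;2\mu,\;1-\Vert p\Vert^2\right\}.
\end{equation*}
\end{theorem}

The original proof invokes Cauchy's interlacing theorem and Gershgorin's circle theorem. Appendix~\ref{app:core} reads every assertion off the quadratic form of $\core$ and uses neither.

\begin{remark}
The test vector that replaces interlacing gives the sharper bound $\lambda_C\ge p_{(C-1)}+d(1-d)/2$, where $d=p_{(C)}-p_{(C-1)}$.
\end{remark}

\section{Hutchinson's Estimate --- Mean and Variance}\label{sec:hutch}

\subsection{The Estimate}

Fix $\theta$, let the index $k$ run over the pairs $(x,y)$, and let $\xi=(\xi_k)$ be a probe. Define
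\begin{equation}\label{eq:def}
a_k\coloneqq\sqrt{p(y\mid x,\theta)}\,\frac{\partial\ell_{xy}}{\partial\theta},
\qquad
g\coloneqq\sum_k a_k\xi_k,
\qquad
\hfim(\theta)\coloneqq gg^\T .
\end{equation}
The vector $g$ is the gradient of $\sum_{x,y}\sqrt{p(y\mid x,\theta)}\,\ell_{xy}\,\xi_{xy}$ when the square roots are held constant. Thus $\hfim(\theta)$ is exactly the Hutchinson estimate of \citet{sun}. In this notation, Eq.~\eqref{eq:fim} reads $\fim(\theta)=\sum_k a_ka_k^\T$.

\begin{theorem}[{Main theorem; \citealp[Theorem 11]{sun}}]\label{thm:main}
Let $\theta\in\Theta$, and let $\xi$ be a Gaussian or Rademacher probe. Then $\E\,\hfim(\theta)=\fim(\theta)$, and for every coordinate $j$,
\begin{equation*}
\var\big(\hfim_{jj}(\theta)\big)=
\begin{dcases}
2\fim_{jj}(\theta)^2 & \text{(Gaussian)},\\
2\fim_{jj}(\theta)^2-2\sum_{x\in\calD_x}\sum_{y=1}^C p^2(y\mid x,\theta)
\Big(\frac{\partial\ell_{xy}}{\partial\theta_j}\Big)^4 & \text{(Rademacher)}.
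\end{dcases}
\end{equation*}
\end{theorem}

In both cases the standard deviation is at most $\sqrt2\,\fim_{jj}(\theta)$. The complete proof is in Appendix~\ref{app:main}. Complex numbers occur only in the analysis, and the estimate itself is unchanged.

\begin{remark}
With a single summand, Eq.~\eqref{eq:key} gives $\E\gamma^4=3$ for a standard normal $\gamma$. This value is therefore a consequence of the argument.
\end{remark}

\subsection{Other Entries and Other Probes}

The law of the probe enters only in the last step, through $\E\zeta_k^4$. The same argument therefore yields the following known extension.

\begin{proposition}\label{thm:general}
For every probe and all coordinates $j,l$,
\begin{equation*}
\var(\hfim_{jl})=\fim_{jj}\fim_{ll}+\fim_{jl}^2+\sum_k(\E\xi_k^4-3)\,(a_k)_j^2\,(a_k)_l^2 .
\end{equation*}
\end{proposition}

\subsection{Comparison of Proofs}\label{sec:compare}

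Write $s=\sum_kb_k\xi_k$ and $f=\sum_kb_k^2$. We know of three earlier routes to $\var(s^2)$.

\ding{172} \emph{Pairings.} One expands $s^4$, finds the index patterns with nonzero mean, counts them, and sums them back in terms of $f^2$. \citet{sun} does this for signs, and treats Gaussian probes separately through the normality of $s$ and $\E\gamma^4=3$. \citet{martens} start from the tensor of fourth moments of each law, which encodes the same count.

\ding{173} \emph{Orthogonal products.} For signs, $s^2-f=2\sum_{k<k'}b_kb_{k'}\xi_k\xi_{k'}$. One checks that the products $\xi_k\xi_{k'}$ are orthonormal, and then rewrites $4\sum_{k<k'}b_k^2b_{k'}^2$ by expanding $f^2$. This is the usual short proof in trace estimation \citep{epperly23}. The Gaussian case again needs $\E\gamma^4=3$.

\ding{174} \emph{Cumulants.} One proves that $\E s^4-3(\E s^2)^2$ is additive over independent centered summands, by induction or by expanding the logarithm of a generating function. One then evaluates it for each law.

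\begin{table}[ht]
\centering\small
\caption{The steps required by each self-contained proof of Theorem~\ref{thm:main}.}\label{tbl:compare}
\begin{tabular}{lll}
\toprule
Route & Treatment of cross terms & Gaussian input\\
\midrule
Pairings & classify, count, sum back & $\E\gamma^4=3$ or Isserlis' formula\\
Orthogonal products & check orthogonality, sum back & $\E\gamma^4=3$\\
Cumulants & induction or power series & $\E\gamma^4=3$ or generating function\\
Eq.~\eqref{eq:key} & each has mean zero & the planar density is radial\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tbl:compare} shows the sense in which the present proof is simpler. No cross term survives, no Gaussian integral has to be evaluated or quoted beyond the given mean and variance, and one computation serves both laws. In exchange, it uses an independent copy and the binomial formula for one complex fourth power. It is closest to route~\ding{174}, because the left side of Eq.~\eqref{eq:key} is twice the fourth cumulant of $s$. Once that cumulant is written as a plain fourth moment, its additivity is visible term by term.

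\section{Related Work}\label{sec:related}

Variance formulas for random quadratic forms were used in trace estimation by \citet{girard} and \citet{hutchinson}; see \citet[Section~8.1]{survey} for a recent account. The variances in Theorem~\ref{thm:main} are their rank-one case. For signs, this case is also the calculation behind the second-moment sketch of \citet{ams}. For neural networks, \citet{chapelle} estimate the Gauss--Newton diagonal by back-propagating random vectors. \citet[Section~4]{martens} compute all covariances of such factorized estimates for Gaussian and Rademacher probes. Applied to the matrix with columns $a_k$, their formulas contain Theorem~\ref{thm:main}, as well as Proposition~\ref{thm:general} for those two laws.

The idea of cancelling lower moments with roots of unity is borrowed. \citet{good75,good77} writes the $r$-th cumulant of $X$ as $r^{-1}\E(\sum_{m=1}^r\omega^mX_m)^r$, where $\omega$ is a primitive $r$-th root of unity and the $X_m$ are independent copies of $X$. We use a variant with two copies, which suffices for $r=4$ and centered variables. \citet{ganguly} estimates power sums in data streams by the same vanishing of cross terms, with random roots of unity as weights. In our Rademacher case, $\zeta_k/(1+\iu)$ is such a weight. None of these results is assumed in our proofs. We are not aware of an earlier derivation of the two Hutchinson variances by this route, although an argument this short may be folklore.

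On the simplex, the interlacing of the eigenvalues with the entries of $p$ is classical \citep{watson}, and the bound $\lambda_C\le2\mu$ appears in \citet{ramsauer}. The quadratic-form identity in Appendix~\ref{app:core} is the standard pairwise formula for a variance; see, e.g., \citet[Lemma~B.2]{ruiz}.

\section{Conclusion}\label{sec:con}

Both variance formulas for Hutchinson's estimate of the FIM follow from the mean of one complex fourth power. The earlier proofs are also elementary, and the best of them are short, so the saving is modest in length. It consists in dropping the bookkeeping of cross terms and the Gaussian moment calculation. As a limitation, the argument relies on independent probe entries and does not apply as written to probes drawn from a sphere.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(1999)]{ams}
N.~Alon, Y.~Matias, and M.~Szegedy.
The space complexity of approximating the frequency moments.
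\emph{Journal of Computer and System Sciences}, 58(1):137--147, 1999.

\bibitem[Chapelle \& Erhan(2011)]{chapelle}
O.~Chapelle and D.~Erhan.
Improved preconditioner for Hessian free optimization.
In \emph{NIPS Workshop on Deep Learning and Unsupervised Feature Learning}, 2011.

\bibitem[Epperly(2023)]{epperly23}
E.~N. Epperly.
Stochastic trace estimation. Blog post, 2023.

\bibitem[Epperly et~al.(2026)]{survey}
E.~N.~W. Epperly, D.~Kressner, and Y.~Nakatsukasa.
Randomized algorithms in numerical linear algebra for scientific computing.
arXiv:2610.38157, 2026.

\bibitem[Ganguly(2004)]{ganguly}
S.~Ganguly.
Estimating frequency moments of data streams using random linear combinations.
In \emph{APPROX--RANDOM}, 2004.

\bibitem[Girard(1989)]{girard}
D.~A. Girard.
A fast `Monte-Carlo cross-validation' procedure for large least squares problems with noisy data.
\emph{Numerische Mathematik}, 56:1--23, 1989.

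\bibitem[Good(1975)]{good75}
I.~J. Good.
A new formula for cumulants.
\emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 78:333--337, 1975.

\bibitem[Good(1977)]{good77}
I.~J. Good.
A new formula for $k$-statistics.
\emph{Annals of Statistics}, 5(1):224--228, 1977.

\bibitem[Hutchinson(1990)]{hutchinson}
M.~F. Hutchinson.
A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines.
\emph{Communications in Statistics -- Simulation and Computation}, 19(2):433--450, 1990.

\bibitem[Martens et~al.(2012)]{martens}
J.~Martens, I.~Sutskever, and K.~Swersky.
Estimating the Hessian by back-propagating curvature.
In \emph{International Conference on Machine Learning}, 2012. arXiv:1206.6464.

\bibitem[Ramsauer et~al.(2021)]{ramsauer}
H.~Ramsauer et~al.
Hopfield networks is all you need.
In \emph{International Conference on Learning Representations}, 2021.

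\bibitem[Ruiz Luyten \& van der Schaar(2026)]{ruiz}
M.~Ruiz Luyten and M.~van der Schaar.
The reasoning-creativity trade-off: Toward creativity-driven problem solving.
arXiv:2601.00747, 2026.

\bibitem[Sun(2025)]{sun}
K.~Sun.
Deterministic bounds and random estimates of metric tensors on neuromanifolds.
arXiv:2505.13614, 2025.

\bibitem[Watson(1996)]{watson}
G.~S. Watson.
Spectral decomposition of the covariance matrix of a multinomial.
\emph{Journal of the Royal Statistical Society, Series B}, 58(1):289--291, 1996.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:core}}\label{app:core}

\begin{proof}
Since $\sum_jp_j=1$, we have $\core e=0$, and comparing coefficients gives
\begin{equation*}
u^\T\core u=\sum_jp_ju_j^2-(p^\T u)^2=\sum_{j<l}p_jp_l(u_j-u_l)^2\ge0 .
\end{equation*}
Hence $\lambda_1=0$, with eigenvector $e/\Vert e\Vert$. If all $p_j>0$, the form vanishes only on multiples of $e$, so this unit eigenvector is unique up to sign. The other $C-1$ eigenvalues are nonnegative and sum to the trace $1-\Vert p\Vert^2$. Their maximum $\lambda_C$ therefore lies between $(1-\Vert p\Vert^2)/(C-1)$ and $1-\Vert p\Vert^2$.

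Recall that $\lambda_C$ is the maximum of $u^\T\core u$ over unit vectors $u$. The first expression for the form is at most $p_{(C)}$. By $(u_j-u_l)^2\le2u_j^2+2u_l^2$, the second is at most $2\sum_jp_j(1-p_j)u_j^2\le2\mu$.

The choices $u=e_j$ give $\lambda_C\ge\mu$. Finally, take $j\ne l$ with $p_j=p_{(C)}$ and $p_l=p_{(C-1)}$, and put $d=p_j-p_l\in[0,1]$. The choice $u=(e_j-e_l)/\sqrt2$ gives
\begin{equation*}
\lambda_C\ge\frac{p_j+p_l-d^2}{2}=p_{(C-1)}+\frac{d(1-d)}{2}\ge p_{(C-1)}.\qedhere
\end{equation*}
\end{proof}

\section{Proof of Theorem~\ref{thm:main} (Main Theorem)}\label{app:main}

\begin{proof}
Since $\E\,\xi\xi^\T=I$, Eq.~\eqref{eq:def} gives $\E\,\hfim=\sum_ka_ka_k^\T=\fim$.

Fix $j$, and put $b_k=(a_k)_j$ and $s=\sum_kb_k\xi_k$, so that $\hfim_{jj}=s^2$. Let $\eta$ be an independent copy of $\xi$, and put $t=\sum_kb_k\eta_k$ and $\zeta_k=\xi_k+\iu\eta_k$. The $\zeta_k$ are independent, with $\E\zeta_k=0$ and $\E\zeta_k^2=\E[\xi_k^2-\eta_k^2+2\iu\xi_k\eta_k]=0$. A monomial of degree four in two or more of the $\zeta_k$ contains one of them to the power exactly $1$ or $2$, so its mean is zero. Hence
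\begin{equation*}
\E(s+\iu t)^4=\E\Big(\sum_kb_k\zeta_k\Big)^4=\sum_kb_k^4\,\E\zeta_k^4 .
\end{equation*}
As $t$ is an independent copy of $s$, the real part of the left side is
\begin{equation*}
\E[s^4-6s^2t^2+t^4]=2\,\E s^4-6\fim_{jj}^2=2\,\var(\hfim_{jj})-4\fim_{jj}^2 .
\end{equation*}

For a Rademacher probe, $\zeta_k^4=(\pm1\pm\iu)^4=-4$. Thus $\var(\hfim_{jj})=2\fim_{jj}^2-2\sum_kb_k^4$, where $b_k^4=p^2(y\mid x,\theta)\,(\partial\ell_{xy}/\partial\theta_j)^4$.

For a Gaussian probe, $\zeta_k$ has density proportional to $\exp(-|\zeta|^2/2)$. A rotation by $45^\circ$ preserves this density and changes the sign of $\zeta^4$. Thus $\E\zeta_k^4=0$ and $\var(\hfim_{jj})=2\fim_{jj}^2$.
\end{proof}

\section{Proof of Proposition~\ref{thm:general}}

\begin{proof}
Up to its last two paragraphs, the computation in Appendix~\ref{app:main} is valid for any probe and any real coefficients $b_k$. Take $b_k=u^\T a_k$ for a real vector $u$. Since $\re\E\zeta_k^4=2\,\E\xi_k^4-6$, we obtain
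\begin{equation*}
\E(u^\T g)^4=3(u^\T\fim u)^2+\sum_k(\E\xi_k^4-3)(u^\T a_k)^4 .
\end{equation*}
Set $u=\alpha e_j+\beta e_l$, compare the coefficients of $\alpha^2\beta^2$, and divide by $6$:
\begin{equation*}
\E[g_j^2g_l^2]=\fim_{jj}\fim_{ll}+2\fim_{jl}^2+\sum_k(\E\xi_k^4-3)\,(a_k)_j^2\,(a_k)_l^2 .
\end{equation*}
Subtracting $(\E[g_jg_l])^2=\fim_{jl}^2$ gives the claim.
\end{proof}

\end{document}
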